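# Learning Parities When Half of the Errors Are Witnessed

Claude

*Autonomous unpublished manuscript*

A masking process is *η-revealing* if at least an η fraction of every candidate rule's errors can be seen in the partial observations. The notion comes from Section 7.5 of the chapter *Inductive Learning from Partial Examples* (ILPE below), where η affects learning only through a factor $1/\eta$ in the sample size. We ask how revealing a process has to be: can one constant value of η permit efficient learning while another forbids it? For parities we will find that it can, and that the critical value is exactly one half.

Section 1 sets up the model and shows that discarding all incomplete observations gives expected error about $(1-\eta)/2$. In Section 2, we will see that for $\eta\ge 1/2$ a polynomial-time algorithm makes the error arbitrarily small, however many attributes are hidden. In Sections 3 and 4, we will see that for every $\eta<1/2$ it is NP-hard to improve on $(1-\eta)/2$ by any constant. This holds for arbitrary hypotheses, even if the label is always shown and at most one attribute is hidden. Thus, as we conclude in Section 5, the error attainable in polynomial time jumps from $1/4$ to $0$ at $\eta=1/2$, unless NP = RP.

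## 1 Witnessed errors.

We identify truth values with the elements of $\mathbb F_2$.

**Definition 1 (Parities and partial observations)** A *parity* on $n$ attributes is a function $c(x)=c_0+\sum_{i=1}^n c_ix_i$, identified with its coefficient vector in $\mathbb F_2^{n+1}$. We write $\mathrm{Par}$ for the class of all parities, and $\mathrm{Par}_0$ for the *unnegated* ones, which have $c_0=0$.

A *draw* is a triple $(x,b,\rho)$. The world $x$ comes from an unknown distribution, and its label is $b=c^*(x)$ for an unknown target parity $c^*$. The *observation* $\rho\in\{0,1,*\}^{n+1}$ is obtained from $(x,b)$ by a *masking process*, which hides some entries in a random way that may depend arbitrarily on $(x,b)$. The observation is *complete* if nothing is hidden. A learner sees the observations of independent draws and returns a Boolean circuit $h$, whose error is $\mathrm{err}(h)=\Pr[h(x)\ne b]$.

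We specify a masking process by the joint distribution of $(x,b,\rho)$. To obtain a random masking function in the sense of ILPE, choose its value on each labeled world from the conditional distribution of $\rho$.

Write a parity as any De Morgan formula over the attributes on which it depends. Partial evaluation reduces this formula to a constant exactly when all those attributes are visible. For parities, ILPE's Definition 7.17 therefore reads as follows.

**Definition 2 (Refutation and revealing processes)** For a draw $(x,b,\rho)$, let $W=\{c: c(x)\ne b\}$. If the label is visible, let
$$R=\{c\in W: c_i=0\text{ for every hidden attribute } i\},$$
and otherwise let $R=\emptyset$. We say that $\rho$ *refutes* the members of $R$, and put $\mathrm{wit}(c)=\Pr[c\in R]$. The process is *η-revealing* for a class $C$ if
$$\mathrm{wit}(c)\ge\eta\cdot\mathrm{err}(c)\qquad\text{for every } c\in C.$$

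The set $R$ is a possibly empty affine subspace. It can be computed from $\rho$ alone, and it never contains $c^*$.

For any $\eta>0$, the observations contain enough information for learning. By a union bound, $(n+1+\ln(1/\delta))/(\eta\epsilon)$ of them refute all parities of error above $\epsilon$ with probability $1-\delta$. The difficulty lies in finding a parity that survives. The simplest efficient strategy uses only the complete observations.

**Theorem 3 (Discarding Incomplete Observations)** *Suppose the process is η-revealing for* $\mathrm{Par}$. *Given $m$ observations, let $h$ be a uniformly random parity that agrees with the complete ones. Then*
$$\mathbb E[\mathrm{err}(h)]\le\frac{1-\eta}2+\frac{n+1}{2(m+1)}.$$

*Proof* Consider the two parities that depend on every attribute. Their errors sum to 1, and their witnessed errors sum to the probability of a complete observation. That probability is therefore at least η.

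Among $m+1$ draws, at most $n+1$ are complete and have a vector $(1,x)$ outside the span of the vectors of the other complete draws. By symmetry, the vector of a fresh draw lies outside the span of the complete training vectors with probability at most $1-\eta+(n+1)/(m+1)$. Inside this span $h$ is correct, and outside it $h(x)$ is a uniform bit. □

**Example 1:** Let $n=3$ and $c^*=x_1+x_3$, and let $x$ be uniform on $\{000,110,001,111\}$. The first two worlds are shown completely. In the other two, a fair coin decides whether $x_1$ or $x_2$ is hidden.

The complete observations say that $c_0=0$ and $c_1+c_2=1$. A parity violating the second equation has error $1/2$ and witnessed error at least $1/4$. One violating only the first has witnessed error at least $1/2$. Of the four remaining parities, the two with $c_3=1$ have no error, and the two with $c_3=0$ have error $1/2$ and witnessed error $1/4$. So the process is $1/2$-revealing, and discarding gives expected error about $1/4$.

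Each incomplete observation refutes just one of these four parities, so none gives a further linear equation by itself. We can nevertheless reason by cases. If $c_1=0$, the observations hiding $x_1$ imply $c_3=1$. If $c_1=1$, then $c_2=0$, and the observations hiding $x_2$ imply $c_3=1$.

## 2 Learning when half of the errors are witnessed.

We now show that reasoning by cases on one coefficient at a time suffices whenever $\eta\ge1/2$.

**Definition 4 (Halving and closure)** An observation *halves* a nonempty affine subspace $B\subseteq\mathbb F_2^{n+1}$ if $|R\cap B|\ge|B|/2$. Given a sample, $\mathrm{Close}(B)$ repeatedly replaces $B$ by $B\setminus R$ for the first sample observation that halves it, until $B$ is empty or no such observation remains.

A halving observation refutes either all of $B$ or a hyperplane of $B$. Over $\mathbb F_2$, what remains is empty or an affine subspace of smaller dimension. Thus Close can be computed by Gaussian elimination.

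> **Input:** A sample of observations and a class $C\in\{\mathrm{Par},\mathrm{Par}_0\}$.
> **Output:** A member of $C$.
>
> 1. Set $A\leftarrow C$.
> 2. Set $A\leftarrow\mathrm{Close}(A)$.
> 3. For $i=1,\dots,n$:
>    - for $\beta=0,1$, set $A_{i,\beta}\leftarrow\mathrm{Close}(A\cap\{c_i=\beta\})$;
>    - replace $A$ by the affine hull of $A_{i,0}\cup A_{i,1}$.
> 4. If step 3 changed $A$, go to step 2. Otherwise return any member of $A$.
>
> **Algorithm 1:** Case-Splitting Algorithm for learning parities

The analysis applies the revealing condition to every subspace the algorithm considers, including those that do not contain the target.

**Definition 5 (Regular draws)** For a nonempty affine subspace $B$ and a draw, put $r=|R\cap B|/|B|$ and $w=|W\cap B|/|B|$. The draw is *regular* for $B$ if $(r,w)$ is $(0,0)$ or $(1/4,1/2)$.

**Lemma 6** *Let $\xi\ge0$, and suppose the process is $(1/2-\xi)$-revealing for $C$. If a nonempty affine subspace $B\subseteq C$ is halved with probability at most $\tau$, then a draw is regular for $B$ with probability at least $1-5\tau-8\xi$.*

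*Proof* Averaging the revealing condition over $c\in B$ gives $\mathbb E[r-w/2]\ge-\xi$. We always have $r\le w$ and $w\in\{0,1/2,1\}$, and $r$ is zero or a power of $1/2$.

On halving draws $r-w/2\le1/2$, and on regular draws $r-w/2=0$. Any other draw has either $w=1/2$ and $r\le1/8$, or $w=1$ and $r\le1/4$, and so has $r-w/2\le-1/8$. If these other draws have probability $p$, then $-\xi\le\tau/2-p/8$. Hence $p\le4\tau+8\xi$. □

**Theorem 7 (Learnability at One Half)** *Let $C\in\{\mathrm{Par},\mathrm{Par}_0\}$ contain the target, and suppose the process is η-revealing for $C$ with $\eta\ge\frac12-\frac{\epsilon}{40n}$. Given*
$$m\ge\frac{40n}{\epsilon}\left((n+2)^2+\ln\frac1\delta\right)$$
*observations, Algorithm 1 runs in time polynomial in $n$ and $m$, and with probability at least $1-\delta$ returns $h\in C$ with $\mathrm{err}(h)\le\epsilon$.*

*Proof* The target is never refuted, so it stays in $A$. The space $A$ never grows, and each return to step 2 follows a drop in its dimension. This gives the running time.

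Put $\tau=\epsilon/(40n)$. Every nonempty affine subspace is the hull of at most $n+2$ points, so there are at most $2^{(n+2)^2}$ of them. With probability at least $1-\delta$, every one that is halved with probability above $\tau$ is halved by some observation in the sample. Assume this event.

Consider the final $A$ and the nonempty spaces $A_{i,\beta}$ of the final pass. No sample observation halves any of them. By Lemma 6 with $\xi=\tau$, a fresh draw is regular for all of them except with probability $13\tau(2n+1)\le\epsilon$. It suffices to show that such a draw has $W\cap A=\emptyset$.

Suppose instead that $(r,w)=(1/4,1/2)$ on $A$. Then $R\cap A$ is nonempty and smaller than $W\cap A$, so $c_i$ is nonconstant on $A$ for some hidden attribute $i$. Since $A$ is the hull of $A_{i,0}\cup A_{i,1}$, both of these spaces are nonempty.

The set $R\cap A$ has density $1/4$ in $A$, so it is a hyperplane of $A\cap\{c_i=0\}$. The density of $R$ in $A_{i,0}$ is therefore $0$, $1/2$ or $1$. Its density in $A_{i,1}$ is $0$. Neither density is $1/4$, so by regularity $W$ misses both spaces. The complement of $W$ is affine, and hence contains their hull $A$. This contradicts $w=1/2$. □

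Theorem 7 also gives a counterpart of ILPE's Theorem 7.18 for a base class that is not monotone. Given a list of De Morgan formulas, treat each as a new attribute that is hidden whenever its value is not witnessed. A parity of these formulas is witnessed exactly when all the formulas it uses are. So such parities are efficiently learnable from $1/2$-revealing processes. They include the polynomials of any fixed degree over $\mathbb F_2$.

## 3 Pseudo-assignments.

Lemma 6 suggests what a hard instance should look like. The complete observations should leave a space of candidates, within which an incomplete draw finds a wrong candidate in error about half of the time and refutes it about a quarter of the time. These proportions must hold for *every* wrong candidate, however small its error. In this section we build a suitable space. We use two published results.

**Theorem 8 (Valiant and Vazirani, 1986)** *If a randomized polynomial-time algorithm finds, with inverse-polynomial probability, the satisfying assignment of every uniquely satisfiable 3-CNF, then NP = RP.*

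**Theorem 9 (List-Decodable Codes; see Sudan, Trevisan and Vadhan, 2001)** *For each constant $\kappa>0$, one can construct in time $\mathrm{poly}(v)$ a list $\Lambda$ of linear forms on $\mathbb F_2^v$ such that:*

- *every $z\ne0$ has $\lambda(z)=1$ for at least a quarter of the $\lambda\in\Lambda$;*
- *given a word in $\mathbb F_2^\Lambda$, one can find in time $\mathrm{poly}(v)$ every $z$ for which $(\lambda(z))_{\lambda\in\Lambda}$ agrees with the word in at least a $1/2+\kappa$ fraction of positions.*

A Reed–Solomon code concatenated with the Hadamard code has these properties.

Fix rational constants $\eta,\gamma\in(0,1/2)$. Throughout Sections 3 and 4 we use the following further constants, chosen in this order.

1. Positive integers $J<L$ with $3/(2J+1)\le\gamma$ and $(2J+1)/(2L+1)\le\gamma/8$. Put $\alpha=1/(2L+1)$.
2. A number $\zeta\in(0,1/3)$ with $(1-\zeta)(1-3\zeta)/(2+6\zeta)\ge\eta$. This is where we need $\eta<1/2$.
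3. An integer $t\ge2$ with $(1-2\alpha)^{t-1}\le\zeta$. Put $s=8t^2$ and $\kappa=\gamma^3/200$.
4. A positive multiple $d$ of $s$ with $(1-4^{-s})^{d/s}\le\zeta$ and $2^{-d}\le2\kappa$.

Let $\psi$ be a 3-CNF on $v$ variables with a unique satisfying assignment $z^*$, and take $\Lambda$ from Theorem 9. Let $P$ be the space of functions $\mathbb F_2^v\to\mathbb F_2$ of degree at most $d$. Let $I\subseteq P$ be spanned by all products of a monomial of degree at most $d-3$ with the indicator that a given clause of $\psi$ is false. Every member of $I$ vanishes at $z^*$.

**Definition 10 (Pseudo-assignments and supports)** A *pseudo-assignment* is a linear map $\Phi:P\to\mathbb F_2$ that vanishes on $I$ and has $\Phi(1)=1$. For a tuple $U$ of $k\le d$ linear forms and $y\in\mathbb F_2^k$, let $[U=y]\in P$ be the indicator that $U(z)=y$. The *support* of $U$ under $\Phi$ is
$$\mathrm{supp}(U)=\{y:\Phi([U=y])=1\}.$$
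We call $U$ *sound* if $\mathrm{supp}(U)=\{U(z^*)\}$, and *heavy* if $|\mathrm{supp}(U)|\ge t$.

By linearity, every $g:\mathbb F_2^k\to\mathbb F_2$ satisfies
$$\Phi(g\circ U)=\sum_{y\in\mathrm{supp}(U)}g(y).\tag{1}$$
In particular, supports are nonempty. If $T$ is a subtuple of $U$, then a point is in $\mathrm{supp}(T)$ exactly when it is the projection of an odd number of points of $\mathrm{supp}(U)$. So appending forms never decreases the size of the support. Finally, each support point is a value that $U$ actually takes, since otherwise its indicator would be zero.

**Lemma 11 (Most Unsound Tuples Are Heavy)** *For every pseudo-assignment, a uniformly random $U\in\Lambda^d$ satisfies*
$$\Pr[U\text{ is heavy}]\ge(1-\zeta)\Pr[U\text{ is not sound}].$$

*Proof* **Case 1: some tuple $U_0$ of $4t$ linear forms, not necessarily from $\Lambda$, is heavy.** Let each of $p_1,\dots,p_t,q_1,\dots,q_t$ be a product of $4t$ affine forms, and regard
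$$\Delta=\det\big(\Phi(p_kq_l)\big)_{k,l=1}^t$$
as a function of these $s$ affine forms. It is defined because $8t\le d$. Each form enters only one row or one column, so $\Delta$ is linear in each form. It is not identically zero: taking $p_k=q_k=[U_0=y_k]$ for distinct $y_1,\dots,y_t\in\mathrm{supp}(U_0)$ gives the identity matrix.

Choose each affine form independently as $\lambda+\beta$, with $\lambda\in\Lambda$ and $\beta\in\mathbb F_2$ uniform. A nonzero linear functional on affine forms can be written $\lambda+\beta\mapsto\lambda(z)+\beta z_0$ with $(z,z_0)\neq0$. By Theorem 9, it equals 1 with probability at least $1/4$. Fixing the arguments of $\Delta$ one at a time, we get $\Pr[\Delta\ne0]\ge4^{-s}$.

Let $T$ be the tuple of linear parts of the chosen forms. By (1), our matrix is a sum of $|\mathrm{supp}(T)|$ matrices of rank at most one, so $\Delta\ne0$ implies that $T$ is heavy. A random $U\in\Lambda^d$ consists of $d/s$ independent copies of $T$. It is therefore heavy with probability at least $1-\zeta$.

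**Case 2: no tuple of at most $4t$ linear forms is heavy.** We first show that every tuple $T$ of at most $t$ linear forms is sound. Append triples of linear forms to $T$ for as long as some triple enlarges the support. This can happen at most $t-2$ times. We reach a tuple $T'$ of length at most $4t-6$ whose support no triple enlarges.

Each point of $\mathrm{supp}(T')$ has an odd number of extensions in the support of a longer tuple. Hence it has exactly one when at most three forms are appended. Fix $y\in\mathrm{supp}(T')$, and write $(y,y[u])$ for its extension when the form $u$ is appended. By the projection rule, its extension when $u_1,u_2,u_3$ are appended is $(y,y[u_1],y[u_2],y[u_3])$.

Support points are values actually taken. So the triple $(u,u',u+u')$ shows that $y[u+u']=y[u]+y[u']$, and there is an assignment $z$ with $y[u]=u(z)$ for all $u$. Taking $u$ to be each entry of $T'$ shows likewise that $y=T'(z)$.

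Suppose $z$ falsified a clause. Take $u_1,u_2,u_3$ to be the variables of that clause, with repetition if needed. The indicator of $(y,y[u_1],y[u_2],y[u_3])$ would then belong to $I$, although $\Phi$ maps it to 1. Thus $z=z^*$. It follows that $T'$ is sound, and so is $T$.

Now let $U\in\Lambda^d$ be a tuple that is not heavy, and suppose $y\in\mathrm{supp}(U)$ differs from $U(z^*)$. Choose at most $t$ coordinates that distinguish $y$ from $U(z^*)$ and from every other support point. The projection of $y$ belongs to the support of the corresponding subtuple, which is therefore not sound. This is a contradiction, so in Case 2 every unsound $U$ is heavy. □

## 4 Non-learnability below one half.

We now turn $\psi$ into a learning problem. There is one attribute $x_f$ for each function $f$ in the set
$$\mathcal F=\{\text{monomials of degree at most } d\}\cup\{g\circ U: U\in\Lambda^d,\ g:\mathbb F_2^d\to\mathbb F_2\}.$$
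As $d$ is constant, $n=|\mathcal F|$ is polynomial in $v$. A world $x$ encodes the polynomial $\pi(x)=\sum_f x_ff$, and the linear map $\pi:\mathbb F_2^n\to P$ is onto. The target is the unnegated parity
$$c^*(x)=\pi(x)(z^*).$$

With probability η we make a **complete draw**. We choose a uniform bit $\beta$ and a uniform $x\in\pi^{-1}(\beta+I)$, and show $x$ with its label $\beta$.

Otherwise we make an **incomplete draw**, as follows.

1. Independently and uniformly choose a tuple $U\in\Lambda^d$, a coloring $\chi:\mathbb F_2^d\to\{-L,\dots,L\}$, a level $j\in\{-J,\dots,J\}$, and a bit $\beta$. Let $g_\le,g_<,g_\ge,g_>$ be the indicators of $\chi\le j$, $\chi<j$, $\chi\ge j$, $\chi>j$ on $\mathbb F_2^d$.
2. Choose $x^{\le}$ uniformly from $\pi^{-1}(g_\le\circ U+\beta+I)$. Let $F=(g_\le+g_\ge)\circ U\in\mathcal F$, and obtain $x^{\ge}$ by flipping attribute $x_F$. Then $x^{\ge}$ is uniform in $\pi^{-1}(g_\ge\circ U+\beta+I)$.
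3. The observation is $x^{\le}$ with attribute $x_F$ hidden, together with the label $1+\beta$.
4. Put $y^*=U(z^*)$. The underlying world is $x^{\le}$ if $\chi(y^*)\le j$, and $x^{\ge}$ otherwise.

In step 4, we have $g_\le(y^*)=1$ in the first case and $g_\ge(y^*)=1$ in the second. So the target gives the underlying world the label $1+\beta$, as required. Only step 4 uses $z^*$. The observations can therefore be sampled from $\psi$ in polynomial time. (We ignore the exponentially small error in sampling with fair coins.)

**Lemma 12** *This process is η-revealing for* $\mathrm{Par}$.

*Proof* Let $V=\pi^{-1}(I+\{0,1\})$, a linear subspace. In a complete draw, the world is uniform in $V$. In an incomplete draw, conditioned on $(U,\chi,j)$, it is uniform in a coset of $V$. We distinguish three kinds of parity $c$.

If $c+c^*$ is nonconstant on $V$, it is balanced on every coset of $V$. Then $\mathrm{err}(c)=1/2$, and the complete draws give $\mathrm{wit}(c)\ge\eta/2$.

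If $c+c^*$ is identically 1 on $V$, then $\mathrm{wit}(c)\ge\eta\ge\eta\cdot\mathrm{err}(c)$.

In the remaining case $c=c^*$ on $V$, so $c$ errs on no complete draw. Since $V$ contains $\ker\pi$, the function $c$ is linear and vanishes on $\ker\pi$. Thus $c=\Phi\circ\pi$ for a linear map $\Phi$, and agreement with $c^*$ on $V$ makes $\Phi$ a pseudo-assignment. For an incomplete draw, put
$$X=\Phi(g_\le\circ U),\qquad Y=\Phi(g_\ge\circ U).$$
Then $c(x^\le)=X+\beta$ and $c(x^\ge)=Y+\beta$. Hence $c$ is refuted exactly when $X=Y=0$. It errs exactly when the one of $X,Y$ corresponding to the underlying world is 0. If $U$ is sound, $c$ does not err.

Suppose $U$ is heavy. Condition also on $j$ and $\chi(y^*)$, which fix the choice in step 4. By (1), the pair $(X,Y)$ is a fixed vector plus at least $t-1$ independent vectors $(g_\le(y),g_\ge(y))$. Each of these takes every nonzero value in $\mathbb F_2^2$ with probability at least $\alpha$. A nontrivial character of $\mathbb F_2^2$ takes both signs on the nonzero vectors, so its mean on $(X,Y)$ has absolute value at most $(1-2\alpha)^{t-1}\le\zeta$. Consequently, for heavy $U$,
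$$\Pr[c\text{ is refuted}\mid U]\ge\frac{1-3\zeta}4,\qquad\Pr[c\text{ errs}\mid U]\le\frac{1+\zeta}2.$$

Let $\nu$ be the probability that $U$ is not sound. By Lemma 11, heavy tuples have probability between $(1-\zeta)\nu$ and $\nu$, and the other unsound tuples have probability at most $\zeta\nu$. Thus
$$\mathrm{wit}(c)\ge(1-\eta)\,\nu\,\frac{(1-\zeta)(1-3\zeta)}4,\qquad\mathrm{err}(c)\le(1-\eta)\,\nu\,\frac{1+3\zeta}2.$$
The choice of $\zeta$ gives $\mathrm{wit}(c)\ge\eta\cdot\mathrm{err}(c)$. □

It remains to show that any hypothesis doing better than chance on the incomplete draws gives away $z^*$. The hypothesis need not be a parity, and it might try to infer the label from the way the world was generated. The random level $j$ prevents this, because it makes $g_\le$ and its complement almost identically distributed.

**Lemma 13 (Decoding an Arbitrary Hypothesis)** *Given $\psi$ and a circuit $h$ with $\mathrm{err}(h)\le(1-\eta)/2-\gamma$, one can find $z^*$ with probability at least $1/2$ in randomized polynomial time.*

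*Proof* For $U\in\Lambda^d$ and $g:\mathbb F_2^d\to\mathbb F_2$, let $H_U(g)$ be the average of $(-1)^{h(x)}$ over $x\in\pi^{-1}(g\circ U+I)$. Define the *score* of a point $y\in\mathbb F_2^d$ by
$$S_U(y)=\mathbb E_{\chi,j}\big[H_U(g_\le)(-1)^{g_\le(y)}\big].$$
Scores can be estimated by sampling, without knowing $z^*$.

**The true point often has a high score.** Fix $U$, and write $\sigma(g)=H_U(g)(-1)^{g(y^*)}$. Averaging over $\beta$, the mean of $(-1)^{h(x)+b}$ on incomplete draws with this $U$ is
$$\tfrac12\,\mathbb E_{\chi,j}\Big[\mathbf 1_{\chi(y^*)\le j}\big(\sigma(g_\le)+\sigma(g_>)\big)+\mathbf 1_{\chi(y^*)>j}\big(\sigma(g_\ge)+\sigma(g_<)\big)\Big].\tag{2}$$
Replacing the condition $\chi(y^*)>j$ by $\chi(y^*)\ge j$ changes (2) by at most $\alpha$. After this change, the symmetry $(\chi,j)\mapsto(-\chi,-j)$ exchanges the two summands. Reading indicators as real numbers, we are left with
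$$\mathbb E\big[g_\le(y^*)\,\sigma(g_\le)\big]+\mathbb E\big[(1-g_>(y^*))\,\sigma(g_>)\big].$$
By the same symmetry, $g_>$ is distributed as $g_<$, which is $g_\le$ at level $j-1$. The distributions of $g_>$ and $g_\le$ therefore have total variation distance at most $1/(2J+1)$. Replacing $g_>$ by $g_\le$ in the second expectation changes it by at most $2/(2J+1)$, and turns the sum into $S_U(y^*)$.

So (2) is within $\alpha+2/(2J+1)\le\gamma$ of $S_U(y^*)$. The error bound on $h$ implies that the average of (2) over $U$ is at least $2\gamma$. Hence $\mathbb E_U[S_U(U(z^*))]\ge\gamma$, and since scores are at most 1,
$$\Pr_U\big[S_U(U(z^*))\ge\gamma/2\big]\ge\gamma/2.\tag{3}$$

**Few points have a high score.** Given $j$, the signs $(-1)^{g_\le(y)}$ are independent, with mean $-(2j+1)/(2L+1)$. This mean has absolute value at most $\gamma/8$. If $\ell\geq1$ points have score at least $\gamma/4$, then summing over those points and applying Cauchy–Schwarz gives
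$$\Big(\frac{\ell\gamma}4\Big)^2\le\mathbb E\Big[\Big(\sum_y(-1)^{g_\le(y)}\Big)^2\Big]\le\ell+\frac{\ell^2\gamma^2}{64}.$$
Thus $\ell<25/\gamma^2$.

**Recovering the assignment.** Estimate all of the polynomially many scores, so that with probability at least $1/2$ every estimate is within $\gamma/8$. Assume this event. For each $U$, list the points whose estimate is at least $3\gamma/8$. This list has fewer than $25/\gamma^2$ entries and contains every point of score at least $\gamma/2$. Let $\Gamma_k(U)$ be its $k$th entry, or the zero vector if there is none. By (3), some $k<25/\gamma^2$ has
$$\Pr_U[\Gamma_k(U)=U(z^*)]\ge\gamma^3/50=4\kappa.$$

The left side is the average over $a\in\mathbb F_2^d$ of
$$\mathbb E_U\big[(-1)^{a\cdot\Gamma_k(U)+a\cdot U(z^*)}\big].\tag{4}$$
Since $2^{-d}\le2\kappa$, some $a\ne0$ makes (4) at least $2\kappa$. Choose $i$ with $a_i=1$, and fix the entries of $U$ other than the $i$th so that the conditional expectation remains at least $2\kappa$. As the $i$th entry $\lambda$ ranges over $\Lambda$, the bit $a\cdot U(z^*)$ equals $\lambda(z^*)$ plus a constant. Therefore the word $(a\cdot\Gamma_k(U))_{\lambda\in\Lambda}$, or its complement, agrees with the codeword of $z^*$ in at least a $1/2+\kappa$ fraction of positions.

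There are polynomially many choices of $k$, $a$, $i$, the fixed entries, and whether to complement. We apply Theorem 9 to every resulting word, and test each decoded assignment against $\psi$. □

**Theorem 14 (Intractability below One Half)** *Fix $\eta\in(0,1/2)$ and $\gamma>0$. Consider learning problems in which:*

- *the target is in* $\mathrm{Par}_0$*;*
- *the process is η-revealing for* $\mathrm{Par}$*, and hence for* $\mathrm{Par}_0$*;*
- *every observation shows the label and hides at most one attribute.*

*If a randomized polynomial-time algorithm returns, with inverse-polynomial probability on every such problem, a circuit of error at most $(1-\eta)/2-\gamma$, then NP = RP.*

*Proof* By slightly increasing η and decreasing γ, we may assume that both are rationals in $(0,1/2)$. Given a uniquely satisfiable $\psi$, run the algorithm on the observations constructed above. By the construction and Lemma 12, these come from a problem of the stated kind. When the algorithm succeeds, Lemma 13 recovers $z^*$ with probability at least $1/2$. Now apply Theorem 8. □

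## 5 The attainable error.

Let $e(\eta)$ be the infimum of the numbers $e$ for which some polynomial-time learner has expected error at most $e$ on every problem that is η-revealing for $\mathrm{Par}$. We can now determine this function completely.

**Theorem 15 (The Revealing Threshold for Parities)** *If NP ≠ RP, then*
$$e(\eta)=\begin{cases}(1-\eta)/2&\text{for }0<\eta<1/2,\\[2pt] 0&\text{for }1/2\le\eta\le1.\end{cases}$$
*Moreover, each of* $\mathrm{Par}$ *and* $\mathrm{Par}_0$ *is efficiently learnable from the processes that are η-revealing for it if and only if $\eta\ge1/2$. This holds for both proper and improper learning.*

*Proof* The upper bounds are Theorems 3 and 7, whose learners are proper. By Markov's inequality, a learner with expected error at most $(1-\eta)/2-2\gamma$ has error at most $(1-\eta)/2-\gamma$ with probability at least γ. The lower bounds thus follow from Theorem 14. □

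For $\mathrm{Par}_0$ we have located the threshold, but have not determined the exact error below it, since the proof of Theorem 3 uses a negated parity.

Finally, we strengthen ILPE's Theorem 7.14. That theorem rules out proper consistent learning of parities, using three hidden attributes and an inverse-polynomial rate of consistency conflicts. For a parity $h$, the rate of consistency conflicts is exactly $\mathrm{wit}(h)$.

**Corollary 16** *Unless NP = RP, parities are not efficiently properly consistently learnable for any fixed $\epsilon<1/8$, even when every observation shows the label and hides at most one attribute.*

*Proof* Choose $\eta<1/2$ with $\epsilon<\eta(1-\eta)/2$. Under an η-revealing process, a parity with $\mathrm{wit}(h)\le\epsilon$ has $\mathrm{err}(h)\le\epsilon/\eta<(1-\eta)/2$. Apply Theorem 14. □

## Notes

Masking processes go back to Rubin (1976). Their use in PAC learning, and the hardness result strengthened in Corollary 16, are due to Michael (2010). Revealing processes are introduced in ILPE, which gives algorithms for monotone combinations of features at every $\eta>0$. We know of no earlier result in which tractability depends on the value of the constant η. Our learners are judged on the underlying worlds, as in ILPE's Theorem 7.18, so Theorem 14 does not concern improper *consistent* learning, where a hypothesis may abstain without penalty. Kou, Wang and Meka (2027) study halfspaces under independent erasures and also find a regime in which waiting for complete examples is close to optimal. Their obstacle is statistical, whereas ours is computational.

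The case split in Algorithm 1 is an affine version of Stålmarck's dilemma rule (Sheeran and Stålmarck, 2000). An observation with one hidden attribute says that a product of two affine forms in the coefficients vanishes. Arora and Ge (2011) solve equations of this kind by linearization when the examples are random. Arvind and Guruswami (2021) study them in the worst case and prove a factor-$3/4$ inapproximability result. Lemma 12 needs more than such a gap: each candidate must be rejected in proportion to its error, with a nearly optimal constant. This resembles the strong soundness of Goldreich and Sudan (2006).

Guruswami, Ren and Tang (2026), building on Khot and Saket (2014), use moment matrices to show that low-rank linearized solutions yield true solutions. Case 2 of Lemma 11 is a variant of that principle. The coefficients of the attributes $g\circ U$ form a long code, and choosing a test's parameter at random is a device used by Håstad (2001). Recovering NP witnesses by list decoding is due to Kumar and Sivakumar (1999). Balcan, Haghtalab and White (2016) obtained a sharp threshold under NP ≠ RP for a different promise, the perturbation resilience of $k$-center instances.

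Applebaum, Barak and Xiao (2008) give barriers to proving NP-hardness of improper learning from complete examples. Our reduction falls outside their setting: it samples the observations, but cannot sample the labeled worlds on which the hypothesis is judged.

## Exercises

**1** *Closure alone.* Let $\eta>1/2$. Use the averaging in Lemma 6 to show that step 3 of Algorithm 1 can be omitted, given a sample of size polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$ and $1/(2\eta-1)$.

**2** *Unnegated parities.* Suppose the process is η-revealing only for $\mathrm{Par}_0$, and that observations are complete with probability $\mu$. Show that the probability of an incomplete draw on which $x_1+\dots+x_n$ errs is at most $\mu(1-\eta)/\eta$. Deduce that expected error $(1-\eta)/(2-\eta)+\epsilon$ is attainable in polynomial time.

## References

- B. Applebaum, B. Barak and D. Xiao (2008). On basing lower-bounds for learning on worst-case assumptions. *FOCS*.
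- S. Arora and R. Ge (2011). New algorithms for learning in presence of errors. *ICALP*.
- V. Arvind and V. Guruswami (2021). CNF satisfiability in a subspace and related problems. arXiv:2108.05914.
- M.-F. Balcan, N. Haghtalab and C. White (2016). $k$-center clustering under perturbation resilience. *ICALP*.
- O. Goldreich and M. Sudan (2006). Locally testable codes and PCPs of almost-linear length. *J. ACM* 53.
- V. Guruswami, X. Ren and S. Tang (2026). Strong inapproximability for a promise rank problem. arXiv:2605.11545.
- J. Håstad (2001). Some optimal inapproximability results. *J. ACM* 48.
- ILPE. *Inductive Learning from Partial Examples*. Chapter 7 of a book manuscript.
- S. Khot and R. Saket (2014). Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *FOCS*.
- Y. Kou, Y. Wang and R. Meka (2027). Learning with erasures. arXiv:2612.39885.
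- R. Kumar and D. Sivakumar (1999). Proofs, codes, and polynomial-time reducibilities. *CCC*.
- L. Michael (2010). Partial observability and learnability. *Artificial Intelligence* 174.
- D. B. Rubin (1976). Inference and missing data. *Biometrika* 63.
- M. Sheeran and G. Stålmarck (2000). A tutorial on Stålmarck's proof procedure for propositional logic. *Formal Methods in System Design* 16.
- M. Sudan, L. Trevisan and S. Vadhan (2001). Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.* 62.
- L. G. Valiant and V. V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
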